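# ON ITERATED LORENZ CURVES: MONOTONE WEIGHTS, DUAL CURVES, AND LEVINE'S SEQUENCE

Claude

*Autonomous unpublished manuscript*

A Lorenz curve is a distribution function, so its own Lorenz curve can be formed. The iterates converge to a power law with the golden section as exponent (*Ignatov & Yordanov*, 2024). We show that this loss of memory holds far more widely, for non-negative starting variables with finite positive mean. First, we insert an arbitrary non-zero bounded non-decreasing weight between the steps. An explicit inequality between three parameters of the weight decides whether all orbits have a common limit or a continuum of two-cycles appears. Second, we prove that every composition of primal and dual Lorenz maps, in any order, forgets its start exponentially fast. As an application, we prove the asymptotic formula for Levine's self-generating sequence whose form Mallows found numerically.

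## INTRODUCTION

The Lorenz curve records the share of total income held by the poorest fraction $x$ of a population (*Arnold*, 2015). It can also be read as a distribution function on $[0,1]$, and the construction can then be repeated. Convergence of the iterates was left open in (*Kämpke & Radermacher*, 2015). It was proved in (*Ignatov & Yordanov*, 2024), where the limit is $x^\tau$ with $\tau=(1+\sqrt5)/2$. A multivariate version is studied in (*Yordanov*, 2025).

The univariate proof traps the iterates between power functions, so it works because the limit is explicit. It does not tell us whether the loss of memory is an accident of one solvable map. Its authors single out the dual Lorenz curve, which counts from the richest end, as the next case to study.

The dual iteration has in fact appeared under another name. Written for survival functions, it is the operator that (*Miyamoto & Sander*, 2023) used to solve $-\kappa g'=g^{-1}$. Uniqueness of the solution and global convergence were proved in (*Miyamoto*, 2024b). The motivation there was Levine's sequence $1,2,2,3,4,7,14,42,213,\dots$ As reported in (*Sloane*, 1999, Section 8), Poonen and Rains proved that the logarithm of its $n$-th term is asymptotic to $c\tau^n$. Mallows fitted the more precise expression $c_1^{-1}e^{c_2\tau^n}$ to the data, and Sloane asked for better estimates. The link between $c_1$ and $\kappa\approx0.278877$ is discussed in (*Miyamoto*, 2024a). We know of no earlier proof of the asymptotic formula.

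In this paper, we obtain convergence without knowing the limit. Theorem 1 classifies the iteration for all bounded non-decreasing weights. Its key observation is that, after a change of normalization, the Lorenz map is monotone, homogeneous, and concave. Theorem 2 adds an exponential rate to Miyamoto's convergence theorem. Theorem 3 treats arbitrary mixtures of the primal and dual maps, and so contains the convergence of both pure iterations. It rests on a contraction in the Hellinger metric. The appendix settles the asymptotics of Levine's sequence.

We use several known tools: Hilbert's projective metric (*Lemmens & Nussbaum*, 2012), Doeblin's minorization argument, and the test-function criterion for Poincaré inequalities (*Chen & Wang*, 1997). Counting sign changes is classical (*Karlin*, 1968). The idea of applying it to rescaled graphs in the dual problem is due to (*Miyamoto*, 2024b).

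## 1. MAIN RESULTS

Let $\mathcal F$ be the set of distribution functions of non-negative random variables with finite positive mean. For $F\in\mathcal F$ and $0\le x\le1$, the primal and dual maps are

$$\mathsf PF(x)=L_F(x)=\frac{\int_0^xF^{-1}(t)\,dt}{\int_0^1F^{-1}(t)\,dt},\qquad \mathsf DF(x)=1-L_F(1-x).$$

We write $\gamma(F)=1-2\int_0^1L_F<1$ for the Gini index, $\|\cdot\|$ for the supremum norm on $[0,1]$, and $|\cdot|$ for Lebesgue measure.

### 1.1. PRIMAL CASE

**Theorem 1.** *Let $u:(0,1)\to[0,1]$ be non-decreasing with $\sup u=1$, and put*

$$m=\int_0^1u,\qquad a=|\{u=1\}|,\qquad b=|\{u>0\}|.$$

*For $F\in\mathcal F$, let $H_1=L_F$, and let $H_{n+1}$ be the Lorenz curve of $u(Z_n)$, where $Z_n$ has distribution function $H_n$. Exactly one Lorenz curve $G_u$ is fixed by this iteration, and the following holds.*

*(i) If $mb^2>a^2$, then $\|H_n-G_u\|\le C\theta^n$, where $C$ and $\theta<1$ depend only on $u$.*

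*(ii) If $mb^2=a^2$, then $\|H_n-G_u\|\to0$ for every $F$.*

*(iii) If $mb^2<a^2$, then for every $F$ there is $r\in I=[mb/a,\,a/b]$ such that $H_{2n}\to G^{(r)}$ and $H_{2n+1}\to G^{(m/r)}$ uniformly, where*

$$G^{(r)}(x)=\frac1m\int_0^{1-r(1-x)}u(t)\,dt.$$

*These curves are distinct, and every $r\in I$ occurs.*

Every strictly increasing weight has $a=0$ and falls under (i). The choice $u(x)=x$ is the original iteration. Case (iii) occurs even for continuous weights, for example one that rises linearly from $0$ at $0.5$ to $1$ at $0.6$.

**Proof.** *Step 1: a monotone form of the map.* Let $Y,Y'$ be independent random variables in $(0,1]$ with $P(Y>y)=P(Y'>y)=u(1-y)$ for almost all $y\in(0,1)$. Their mean is $m$, their essential infimum is $a$, and their essential supremum is $b$.

Put $f_n(x)=1-H_n(1-x)$. This is the continuous concave distribution function of $1-Z_n$. By Fubini's theorem,

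$$\int_0^xu(1-f_n^{-1}(t))\,dt=E\min\{x,f_n(Y)\}.$$

Define

$$T\psi(x)=E\min\{x\psi(1),\psi(Y)\}.$$

The operator $T$ is order preserving and positively homogeneous, and

$$Tf_n=r_nf_{n+1},\qquad r_n=Ef_n(Y)=Eu(Z_n).\tag{1}$$

Since $x\le f_n(x)\le1$, we have

$$m\le r_n\le1,\qquad x\le f_{n+1}(x)\le x/r_n.\tag{2}$$

Set $e_n=E(Y'-f_n(Y))_+$ and $\beta(r)=E(Y'-Y/r)_+$. Evaluating (1) at $Y'$ and using (2), we get

$$r_nr_{n+1}=m-e_n,\qquad e_{n+1}\ge\beta(r_n).\tag{3}$$

The function $\beta$ is continuous and non-decreasing, and $\beta(r)>0$ exactly when $r>a/b$.

In Steps 2–4 we assume $mb^2>a^2$. All constants there depend only on $u$.

*Step 2: the $e_n$ are often large, in both parities.* Choose $r_*\in(a/b,\sqrt m)$ and put $\varepsilon=\min\{m-r_*^2,\beta(r_*)\}>0$. If $e_k<\varepsilon$, then (3) gives $\max(r_k,r_{k+1})\ge r_*$, and hence $\max(e_{k+1},e_{k+2})\ge\varepsilon$. So among any three consecutive $e_k$, one is at least $\varepsilon$.

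For $i=0,1$, let $\Pi_i=\prod_{j=0}^{J-1}(1-e_{n+i+2j}/m)$. By (3), $\Pi_1/\Pi_0=r_{n+2J}/r_n\le1/m$. Thus

$$\Pi_1^2\le m^{-1}\Pi_0\Pi_1\le m^{-1}(1-\varepsilon/m)^{\lfloor2J/3\rfloor}.$$

Fix $J$ so that the right side is at most $1/4$, and put $p=m/(2J)$. Then $\sum_{j<J}e_{n+2j+1}\ge m/2$. Consequently, for every $n$ there is $0\le j<J$ with

$$P\big(Y'>f_{n+2j+1}(Y)\big)\ge e_{n+2j+1}\ge p.\tag{4}$$

*Step 3: minorization.* Let $R_k(x)$ be the event that $x<f_k(Y)$ or $x\le Y$. Define a positive linear operator by

$$A_kg(x)=E\big[xg(1)1_{R_k(x)}+g(Y)1_{R_k(x)^c}\big].$$

Then $A_kg\ge Tg$ for all $g$, and $A_kf_k=Tf_k$. Also $A_kg(1)=Eg(Y)$.

Take a bounded Borel function $g_n\ge0$. Put $g_{k+1}=A_kg_k$ and $\sigma_k=g_k(1)$ for $k\ge n$. Let $c$ be a median of $Y$. Since $Y>0$, there is $\eta\in(0,1)$ such that $E[Y;B]\ge2\eta$ for every event $B$ with $P(B)\ge p/2$.

For $y\le c$ we have $g_{k+1}(y)\ge y\sigma_kP(Y\ge y)\ge y\sigma_k/2$. It follows that

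$$\sigma_{k+2}\ge\eta\sigma_k,\qquad g_{k+2}(x)\ge\eta x\min(\sigma_k,\sigma_{k+1}).\tag{5}$$

Suppose that the event $B=\{Y'>f_{k+1}(Y)\}$ has probability at least $p$. Its conditional probability given $Y$ is non-increasing in $Y$, so $P(B\cap\{Y\le c\})\ge p/2$. Therefore

$$\sigma_{k+3}=Eg_{k+2}(Y')\ge E[g_{k+1}(Y);B]\ge\eta\sigma_k.$$

By (4), this step of length three is available at some $k=n+2j$ with $j<J$. Combining it with steps of length two, we see that both $\sigma_{n+2J}$ and $\sigma_{n+2J+1}$ are at least $\eta^J\sigma_n$. With $N=2J+2$ and $\delta=\eta^{J+1}$, (5) now gives

$$A_{n+N-1}\cdots A_n\,g(x)\ge\delta x\,g(1)\qquad\text{for all }g\ge0.\tag{6}$$

*Step 4: contraction.* Let $\tilde f_n$ be a second orbit. For $n\ge2$, put $\alpha_n=\sup\tilde f_n/f_n$ and $\tilde\alpha_n=\sup f_n/\tilde f_n$. By (2), both lie in $[1,1/m]$.

The product of operators in (6) sends $f_n$ to $T^Nf_n$, and sends $\tilde f_n$ to a function at least as large as $T^N\tilde f_n$. Apply it to $g=\alpha_nf_n-\tilde f_n$. Since $T^Nf_n(x)\le x$, we obtain

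$$T^N\tilde f_n\le\big(1+(1-\delta)(\alpha_n-1)\big)T^Nf_n.$$

The same holds with the orbits exchanged. The normalizing constants cancel in the product of the two bounds, so

$$\alpha_{n+N}\tilde\alpha_{n+N}-1\le(1-\delta)(\alpha_n\tilde\alpha_n-1).$$

Hence $\|f_n-\tilde f_n\|\le\alpha_n\tilde\alpha_n-1\le C\theta^n$. Taking $\tilde f_n=f_{n+1}$ shows that the orbit is Cauchy. Its limit is a fixed point by (1), and it attracts every orbit at this rate. This proves (i).

*Step 5: the case $mb^2\le a^2$.* For $r\in I$, put

$$\phi_r(x)=m^{-1}E\min(rx,Y)=1-G^{(r)}(1-x).$$

We have $r\ge b$, because $m\ge a$, and therefore $\phi_r(1)=1$. We also have $rY\le a$, and therefore $\phi_r(Y)=rY/m$. Thus

$$T\phi_r=r\,\phi_{m/r}.$$

So each $r\in I$ gives a cycle. The curves are distinct because $\phi_r'(0)=r/m$.

For an arbitrary orbit, $f_1(x)\ge x\ge\sqrt m\,\phi_{\sqrt m}(x)$. Monotonicity of $T$ gives

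$$t_n:=m^{-n/2}r_1\cdots r_n\ge\sqrt m.$$

By (3), $t_{n+1}=(1-e_n/m)t_{n-1}$. Thus $t_{2n}$ and $t_{2n+1}$ decrease to positive limits. It follows that $e_n\to0$, and that $r_{2n}\to r$ and $r_{2n+1}\to m/r$ for some $r>0$. By (3) again, $\beta(r)=\beta(m/r)=0$, which means $r\in I$.

Finally, (2) and (3) give $E|Y/r_n-f_{n+1}(Y)|=e_n/r_n\to0$. So, uniformly in $x$,

$$f_{n+2}(x)=\frac{E\min(r_nx,Y)}{r_nr_{n+1}}+o(1).$$

Hence $f_{2n}\to\phi_r$ and $f_{2n+1}\to\phi_{m/r}$. The only fixed point corresponds to $r=\sqrt m$. In case (ii), this is the only point of $I$. ■

### 1.2. DUAL CASE

**Theorem 2.** *There is a distribution function $K=\mathsf DK$, with mean $\kappa>0.275$, such that for all $F\in\mathcal F$ and $n\ge1$,*

$$\|\mathsf D^nF-K\|\le16\,\tau^{-n}\log\frac2{1-\gamma(F)}.$$

**Proof.** *Step 1: notation.* Consider non-zero, non-increasing, right-continuous functions $g\ge0$ on $[0,\infty)$ with bounded support. Put $g^{-1}(t)=|\{g>t\}|$ and

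$$Ug(x)=\int_0^\infty(g(y)-x)_+\,dy=\int_x^\infty g^{-1}(t)\,dt,\qquad Vg=\frac{Ug}{\int g}.$$

The operator $U$ is injective and order preserving. If $g$ is the survival function of a law $H$ on $[0,1]$, then $Vg=1-\mathsf DH$.

For two such survival functions, $Uf(x)-Ug(x)=\int\vartheta\,(f-g)$ with $0\le\vartheta\le1$. Hence $(Vf-Vg)(x)\int f=\int(\vartheta-Vg(x))(f-g)$, and

$$\|Vf-Vg\|\le\frac{\|f-g\|_1}{\int f}.\tag{7}$$

Let $\mathcal S$ consist of the functions with $g(0)=1$ and support of length $1$. A *rescaling* of $g$ is a function $Ag(\cdot/B)$ with $A,B>0$. Its image under $U$ is $AB\,(Ug)(\cdot/A)$.

Let $h_{-1}(g)$ be the length of the support of $g$, and let $h_n(g)=U^ng(0)$ for $n\ge0$. Then $U^ng$ has support of length $h_{n-1}$, height $h_n$, and integral $h_{n+1}$. For $g\in\mathcal S$, this gives

$$\int V^ng=\frac{h_{n+1}}{h_nh_{n-1}}.$$

Rescaling $g$ adds to the sequence $\log h_n$ an arbitrary solution of the Fibonacci recurrence.

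*Step 2: sign patterns.* A function *shows* an alternating pattern, such as $(-,+,-)$, if it takes these strict signs at some increasing sequence of points. We claim:

$$\text{if }Ug-Uf\text{ shows a pattern, then }g-f\text{ shows the reversed pattern.}\tag{8}$$

Indeed, integrating between consecutive points, and from the last point to infinity, we find that $g^{-1}-f^{-1}$ shows the same pattern. At a level $t$ with $g^{-1}(t)>f^{-1}(t)$, there is $x$ with $f(x)\le t<g(x)$. The symmetric statement holds for the opposite sign. For two increasing levels with opposite signs, the corresponding points $x$ decrease, by monotonicity of $f$ and $g$. This proves (8).

Write $f\succ g$ if no rescaling $g^*$ of $g$ makes $g^*-f$ show $(-,+,-)$. By (8), $f\succ g$ implies $Vf\succ Vg$.

*Step 3: a Fibonacci inequality.* Let $f,g\in\mathcal S$ with $f\succ g$, and put $\Delta_n=\log(\int V^nf/\int V^ng)$. We claim that for all $n\ge0$,

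$$V^ng\le V^nf,\qquad\Delta_n\ge\Delta_{n+1}+\Delta_{n+2}.\tag{9}$$

It suffices to treat $n=0$. If $g(x_0)>f(x_0)$, then for $\lambda<1$ close to $1$, the function $\lambda g(\cdot/\lambda)-f$ shows $(-,+,-)$ at $0,x_0,\lambda$. This proves the first inequality.

For a rescaling $g^*$, put $d_j=\log(h_j(g^*)/h_j(f))$. Then $d_{j-1}+d_j-d_{j+1}=\Delta_j$. Choose the rescaling so that $d_1=d_3=0$. Solving backwards gives

$$d_2=\Delta_2,\qquad d_0=\Delta_1+\Delta_2,\qquad d_{-1}=\Delta_0-\Delta_1-\Delta_2.$$

Suppose that $d_{-1}<0$, so that $g^*$ has shorter support than $f$. For any $\lambda>1$, the function $\lambda g^*-f$ is negative just beyond the support of $g^*$. It therefore cannot show $(-,+)$. By (8), $U(\lambda g^*)-Uf$ cannot show $(+,-)$. This last function is positive at $0$, since $d_1=0$, so it is non-negative everywhere.

Letting $\lambda\downarrow1$, we get $Ug^*\ge Uf$, and hence $U^2g^*\ge U^2f$. These two functions have equal integrals, since $d_3=0$, so they coincide. Injectivity gives $g^*=f$, contradicting $d_{-1}<0$. This proves (9).

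Iterating (9) bounds $\Delta_n$ by $\Delta_0$ divided by the $(n+1)$-st Fibonacci number. Together with (7), this gives

$$\|V^{n+1}f-V^{n+1}g\|\le\Delta_n\le\tau^{1-n}\Delta_0.\tag{10}$$

*Step 4: convergence.* Let $w_0=1_{[0,1)}$, $w_n=V^nw_0$, and $\kappa_n=\int w_n$. For every $g\in\mathcal S$ we have $w_0\succ g$, because $g^*-w_0$ is non-increasing on $[0,1)$ and non-negative afterwards.

Apply (9) and (10) with $f=w_0$ and $g=w_1=(1-x)_+$. We find that $\kappa_n$ decreases to some $\kappa>0$, and that $w_n$ decreases to some $w$ with $\|w_{n+1}-w\|\le\tau^{3-n}\log2$. By (7), $Vw=w$. For general $g\in\mathcal S$, we then have

$$\|V^{n+1}g-w\|\le\tau^{1-n}\log\frac1{\int g}+\tau^{3-n}\log2,\qquad\int V^ng\ge\kappa\int g.\tag{11}$$

Put $K=1-w$ and $g=1-\mathsf DF$, so that $\int g=(1-\gamma(F))/2\le1/2$. If the support of $g$ is shorter than $1$, we stretch it. This increases $\int g$ and leaves $Vg$ unchanged. As $\tau^3+\tau^5<16$, (11) gives the stated bound for $n\ge2$. For $n=1$ the bound exceeds $1$.

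*Step 5: the bound on $\kappa$.* Apply (9) to $\Delta_n=\log(\kappa_n/\kappa_{n+1})$ and sum over $n\ge4$. This gives $\sum_{n\ge6}\Delta_n\le\Delta_4$, that is, $\kappa\ge\kappa_5\kappa_6/\kappa_4$.

Direct integration, as in (*Miyamoto*, 2024a), parametrizes the graph of $w_n$ by $(q_{n-1}(t),q_n(t))$, $0\le t\le1$, where

$$q_1=1-t,\quad q_2=t^2,\quad q_3=1-3t^2+2t^3,\quad q_4=5t^4-4t^5,\quad q_5=70\int_t^1s^3(1-s)^3(1+2s)\,ds.$$

One finds $\kappa_3=3/10$ and $\kappa_4=2/7$. Since $\int Ug=\frac12\int g^2$, we also have

$$\kappa_5\kappa_6=\tfrac12\int_0^1q_5^2\,q_4'\,dt=0.078746\ldots$$

Hence $\kappa>0.275$. ■

### 1.3. MIXED CASE

The two proofs above use different orders and different symmetries, and neither covers alternation between the maps. For that we need a common metric.

**Theorem 3.** *There is an absolute constant $\theta<1$ with the following property. For $F,\tilde F\in\mathcal F$, there is $C$, depending only on their Gini indices, such that*

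$$\|\mathsf T_n\cdots\mathsf T_1F-\mathsf T_n\cdots\mathsf T_1\tilde F\|\le C\theta^n$$

*for all $n\ge1$ and all $\mathsf T_1,\dots,\mathsf T_n\in\{\mathsf P,\mathsf D\}$. Consequently, for every infinite word $\omega=(\mathsf T_1,\mathsf T_2,\dots)$, the functions $\mathsf T_1\cdots\mathsf T_nF$ converge uniformly and exponentially fast to a distribution function $K_\omega$ that does not depend on $F$.*

**Proof.** Let $X$ have a density $\rho$ on $[0,1]$ and mean $\mu$. We say that $X$ has *constant* $\zeta$ if

$$\operatorname{Var}\psi(X)\le\zeta\,\mu\,E[X\psi'(X)^2]\qquad\text{for all bounded }\psi\in C^1(0,1).\tag{12}$$

*Step 1: inequality (12) gives contraction.* A path of densities $(\rho_s)$ has *speed at most* $\sigma$ if $\|\sqrt{\rho_s}-\sqrt{\rho_t}\|_2\le\sigma|s-t|$. We claim that if every $\rho_s$ has constant $\zeta$, then the image of the path under $\mathsf P$ or $\mathsf D$ has speed at most $\sigma\sqrt\zeta$.

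The derivative $\xi_s=\partial_s\sqrt{\rho_s}$ exists in $L^2$ for almost every $s$. It is orthogonal to $\sqrt{\rho_s}$ and has norm at most $\sigma$. Let $\nu_s$ be the law of $\sqrt{X_s}$, and put $J_s(y)=-2\int_0^{y^2}\sqrt{\rho_s}\,\xi_s\,dx$. For $\phi\in C^1[0,1]$,

$$\frac d{ds}\int\phi\,d\nu_s=2\int\phi(\sqrt x)\sqrt{\rho_s}\,\xi_s\,dx=\int\phi'J_s\,dy.$$

By the Cauchy–Schwarz inequality and (12), the absolute value of this is at most

$$2\sigma\,(\operatorname{Var}_{\nu_s}\phi)^{1/2}\le\sigma\sqrt{\zeta\mu_s}\,\|\phi'\|_{L^2(\nu_s)}.$$

Hence $J_s\,dy=v_s\,d\nu_s$ with $\|v_s\|_{L^2(\nu_s)}\le\sigma\sqrt{\zeta\mu_s}$, and $\partial_s\nu_s+\partial_y(v_s\nu_s)=0$.

A weakly continuous solution of this equation satisfies

$$W_2(\nu_s,\nu_t)\le\int_s^t\|v_r\|_{L^2(\nu_r)}\,dr,$$

where $W_2$ is the quadratic Wasserstein distance (*Ambrosio, Gigli & Savaré*, 2008, Theorem 8.3.1). On the line, the left side equals $\|\sqrt{Q_s}-\sqrt{Q_t}\|_2$, where $Q_s$ is the quantile function of $X_s$.

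The density of the Lorenz curve is $Q_s/\mu_s$. Its square root is the radial projection of $\sqrt{Q_s}$ onto the unit sphere of $L^2$. Since $\|\sqrt{Q_s}\|_2=\sqrt{\mu_s}$, the projection has speed at most $\sigma\sqrt\zeta$. The density of the dual curve is the reflection of this one, so the claim holds for both maps.

*Step 2: a criterion for (12).* Let $k$ be bounded and absolutely continuous with $k'>0$, and put $\bar k=Ek(X)$. For $x<y$,

$$(\psi(y)-\psi(x))^2\le(k(y)-k(x))\int_x^y\frac{\psi'^2}{k'}.$$

Integrating against $\rho(x)\rho(y)$ shows that (12) follows from

$$\int_0^x(\bar k-k)\rho\le\zeta\mu\,x\,k'(x)\rho(x)\qquad\text{for almost all }x.\tag{13}$$

*Step 3: the constants along an orbit.* Let $X_0$ have any non-decreasing density on $[0,1]$. Let $X_j$ have the law obtained from it by $j$ applications of $\mathsf D$. We claim that $X_1$ has constant $1$, and that every other $X_j$ has constant $0.997$.

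Write $\chi_j,\rho_j,\mu_j$ for the survival function, density, and mean of $X_j$. The function $\chi_0$ is concave on $[0,1]$, and every rescaling of $w_1$ is convex. Hence $w_0\succ\chi_0\succ w_1$, and (9) gives

$$w_{j+1}\le\chi_j\le w_j,\qquad0.275<\kappa_{j+1}\le\mu_j\le\kappa_j.\tag{14}$$

For $j\ge1$, the density $\rho_j=\chi_{j-1}^{-1}/\mu_{j-1}$ is positive and non-increasing on $(0,1)$. It is concave for $j=1$. For $j\ge2$, it is convex and tends to $0$ at $1$.

For $X_0$, take $k(x)=x-x^2/4$. As $\mu_0\ge1/2$, Jensen's inequality gives $\bar k\le7\mu_0/8$. Also $k(t)\ge3t/4\ge\bar kt$. The left side of (13) is therefore at most

$$\rho_0(x)\int_0^x\bar k(1-t)\,dt=\bar k\,x\,k'(x)\rho_0(x).$$

So $X_0$ has constant $7/8$.

For $X_1$, take $k(x)=x$ and $\zeta=1$. The right side of (13) minus the left side vanishes at $0$ and is non-negative at $1-$. Its derivative is $x(\rho_1+\mu_1\rho_1')$, and the bracket is non-increasing. The difference thus rises and then falls, so it is non-negative.

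For $X_{j+1}$ with $j\ge1$, take $k=1-\chi_{j+1}$. The left side of (13) is then $k(1-k)/2$. At $x=\chi_j(t)$, we have $\rho_{j+1}(x)=t/\mu_j$ and $k(x)=E[X_j;X_j>t]/\mu_j$. So (13) becomes

$$R_j(t):=\frac{E[X_j;X_j\le t]}{t^2}\,E[X_j\mid X_j>t]\le2\zeta\mu_{j+1}.$$

By (14), it is enough to prove $R_j\le0.548$ for $j\ge2$, and $R_1\le9/16$, since $\mu_2\ge\kappa_3=3/10$.

As $\rho_j$ is non-increasing, we have

$$E[X_j;X_j\le t]\le\tfrac t2(1-w_{j+1}(t)),\qquad E[X_j\mid X_j>t]\le\tfrac12(1+t).$$

For $j\ge2$, the ratio $\rho_j(x)/(1-x)$ is non-increasing, and this improves the second bound to $(1+2t)/3$. Put $s=\sqrt t$.

- For $j=1$, we use $w_2=(1-t)^2$ and get $R_1\le(2-t)(1+t)/4\le9/16$.

- For $j=2$, we use $w_3=1-3t+2t^{3/2}$ and get
$$6R_2\le(3-2s)(1+2s^2)=3+2s(2s-1)(1-s)\le13/4.$$
Thus $R_2<0.542$.

- For $j\ge3$, the bound $\chi_{j-1}\le w_2$ gives $\rho_j(x)\le(1-\sqrt x)/\mu_{j-1}$. Hence
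$$t^{-2}E[X_j;X_j\le t]\le\frac{1-0.8s}{2\mu_{j-1}}.$$
If $s\le0.22$, then $P(X_j>t)\ge1-s^2/0.275\ge1-0.8s$, so $R_j\le\mu_j/(2\mu_{j-1})\le1/2$. If $s\ge0.22$, then
$$R_j\le\frac{(5-4s)(1+2s^2)}{30\cdot0.275}.$$
The numerator has critical points $1/3$ and $1/2$. Its maximum on $[0.22,1]$ is attained at $0.22$ and is below $4.52$. Thus $R_j<0.548$.

This proves the claim.

*Step 4: conclusion.* If all the letters are $\mathsf D$, Theorem 2 applies. Otherwise, let $\mathsf T_i$ be the first $\mathsf P$. After step $i$, the two laws have non-decreasing densities $\rho,\tilde\rho$, and

$$\|\sqrt\rho-\sqrt{\tilde\rho}\|_2^2\le\|\rho-\tilde\rho\|_1\le C\tau^{-i}.$$

For $i=1$ this is trivial. For $i\ge2$, the densities are the quantile functions of $\mathsf D^{i-1}F$ and $\mathsf D^{i-1}\tilde F$, divided by their means. The $L^1$ distance between quantile functions equals that between distribution functions. So the bound follows from Theorem 2 and the lower bound on the means in (11).

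Join $\sqrt\rho$ to $\sqrt{\tilde\rho}$ by the shorter great-circle arc of the unit sphere, parametrized by $[0,1]$. This is a path of non-decreasing densities with speed at most $C\tau^{-i/2}$. Apply the remaining letters to the whole path.

At each stage, all laws on the path are of the form $X_j$ from Step 3, where $j$ counts the letters $\mathsf D$ since the last $\mathsf P$. The value $j=1$ cannot occur twice in a row. By Steps 1 and 3, the final speed is at most $C\tau^{-i/2}\,0.997^{(n-i-1)/4}$.

The supremum distance between two distribution functions is at most the $L^2$ distance between the square roots of their densities. The first assertion follows with $\theta=0.997^{1/4}$. Applying it to $F$ and $\mathsf T_{n+1}F\in\{\mathsf PF,\mathsf DF\}$ shows that $\mathsf T_1\cdots\mathsf T_nF$ is Cauchy at an exponential rate. Its limit is independent of $F$ by the same estimate. ■

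## 2. DISCUSSION

**Remark 4.** The golden power law is one member of a large family of attractors. Let $G$ be any strictly increasing Lipschitz Lorenz curve, and let $u$ be $G'\circ G$ normalized to have supremum $1$. Then $G$ is a fixed point for $u$, and $b=1$. So $G$ attracts every orbit, by Theorem 1. Conversely, a positive weight is recovered from its fixed point by this formula. Thus $u\mapsto G_u$ is a bijection from positive weights, up to null sets, onto strictly increasing Lipschitz Lorenz curves.

**Remark 5.** The iteration also yields inequality indices. In case (i) of Theorem 1, let $\lambda=\lim r_n$. The product $\mathcal I_u(F)=\prod_{n\ge1}(r_n/\lambda)$ converges. Its partial products are $\lambda^{-n}T^nf_1(1)$, so $L_F\le L_{\tilde F}$ implies $\mathcal I_u(F)\ge\mathcal I_u(\tilde F)$. For $u(x)=x$, this shows that

$$\prod_{n\ge0}\frac{\tau\,(1+\gamma(\mathsf P^nF))}2$$

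satisfies the weak Pigou–Dalton transfer principle.

**Remark 6.** Boundedness of the weight cannot be dropped from Theorem 1. For $u(x)=(1-x)^{-q}$, the iteration sends $f(x)=x^\alpha$ to $x^{1-q/\alpha}$ when $q<\alpha\le1$. If $0<q<1/4$, it has two fixed points of this form. If $q>1/4$, every such orbit reaches an infinite mean after finitely many steps.

**Remark 7.** The limits $K_\omega$ form a Cantor set. They depend continuously on $\omega$, because the convergence is uniform in $\omega$. By (7), $K_\omega=\mathsf T_1K_{\omega'}$, where $\omega'$ is the shifted word. Since $K_{\omega'}$ is continuous, $K_\omega$ has support $[0,1]$ and is strictly convex or strictly concave, according to the first letter. Hence $K_\omega$ determines $\mathsf T_1$ and $K_{\omega'}$, and by induction the whole word. The two constant words give $x^\tau$ and $K$.

## CONCLUSION

The loss of memory under Lorenz iteration does not depend on having an explicit limit. For a bounded non-decreasing weight, it holds exactly when $mb^2\ge a^2$. It also holds, at an exponential rate, for every succession of primal and dual maps. Our rate in the mixed case is crude, and we have not determined the optimal one. Unbounded weights and mixtures of general weights with dual steps are not covered here.

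## APPENDIX

### Levine's sequence

Start with the row $(1,1)$. If a row is $(a_1,\dots,a_k)$, the next row consists of $a_k$ ones, $a_{k-1}$ twos, and so on, ending with $a_1$ copies of $k$. The first rows are

$$(1,1),\quad(1,2),\quad(1,1,2),\quad(1,1,2,3),\quad(1,1,1,2,2,3,4).$$

Let $\ell_n$ be the last entry of row $n$. Then row $n$ has $\ell_{n+1}$ entries, and their sum is $\ell_{n+2}$.

**Theorem 8.** *With $\kappa$ as in Theorem 2, there is $c>0$ such that*

$$\ell_n=\kappa^{-1}e^{c\tau^n}\big(1+O(n^2\tau^{-n})\big).$$

*Moreover, the empirical distribution function of the entries of row $n$, each divided by $\ell_n$, is within $O(n\tau^{-n})$ of $K$ in $L^1$.*

**Proof.** Let $S_n\in\mathcal S$ be the survival function of these normalized entries, and put

$$k_n=\int S_n=\frac{\ell_{n+2}}{\ell_n\ell_{n+1}}.$$

The number of entries of row $n+1$ that exceed an integer $j$ is the sum of row $n$ with its $j$ largest entries omitted. Therefore $S_{n+1}(x)=VS_n(\lfloor\ell_{n+1}x\rfloor/\ell_{n+1})$, and

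$$S_{n+1}\ge VS_n,\qquad\|S_{n+1}-VS_n\|_1\le1/\ell_{n+1}.\tag{15}$$

First, we bound $k_n$ from below. By (15), $k_{n+1}\ge\int S_n^2/(2k_n)$. We have $\int S_n^2\ge k_n^2$. For $n\ge2$, we also have $S_n(x)\ge(1-x/k_{n-1})_+$, so $\int S_n^2\ge k_{n-1}/3$. Multiplying the two resulting bounds gives $k_{n+1}^2\ge k_{n-1}/12$. Since $k_1=1$ and $k_2=3/4$, it follows that $k_n\ge1/12$ for all $n$.

Hence $\ell_{n+2}/12\ge(\ell_{n+1}/12)(\ell_n/12)$. As $\ell_7=14$ and $\ell_8=42$, there is $c_0>0$ with $\ell_n\ge e^{c_0\tau^n}$ for all $n\ge7$.

Second, we compare with an exact dual orbit. By (7) and (15),

$$\|S_{n+i+1}-V^{i+1}S_n\|_1\le\ell_{n+i+1}^{-1}+12\,\|S_{n+i}-V^iS_n\|_1.$$

Together with (11), this gives, for $7\le n<N$,

$$\|S_N-w\|_1\le12^Ne^{-c_0\tau^n}+C\tau^{n-N}.$$

For large $N$, take the least $n$ with $c_0\tau^n\ge3N$. Since $12e^{-3}<1/\tau$, we obtain $\|S_N-w\|_1=O(N\tau^{-N})$. This is the second assertion.

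Third, put $y_n=\log(\kappa\ell_n)$. Then

$$y_{n+2}-y_{n+1}-y_n=\log(k_n/\kappa)=:\varepsilon_n=O(n\tau^{-n}).$$

The sequences $z_n=y_{n+1}+y_n/\tau$ and $v_n=y_{n+1}-\tau y_n$ satisfy

$$z_{n+1}=\tau z_n+\varepsilon_n,\qquad v_{n+1}=-v_n/\tau+\varepsilon_n.$$

So $z_n=c'\tau^n+O(n\tau^{-n})$ for some $c'$, and $v_n=O(n^2\tau^{-n})$. Therefore

$$y_n=(z_n-v_n)/\sqrt5=c\tau^n+O(n^2\tau^{-n}).$$

Finally, $c\ge c_0>0$. ■

Thus Mallows's constant $c_1$, which he estimated as $0.277$, is the mean of the limit of the iterated dual Lorenz curves. His numerical estimate of the other constant is $c\approx0.05427$.

## REFERENCES

*Ambrosio, L., Gigli, N. & Savaré, G.* (2008). Gradient Flows in Metric Spaces and in the Space of Probability Measures, 2nd ed. Birkhäuser.

*Arnold, B. C.* (2015). Pareto Distributions, 2nd ed. CRC Press.

*Chen, M.-F. & Wang, F.-Y.* (1997). Estimation of spectral gap for elliptic operators. Trans. Amer. Math. Soc. 349, 1239–1267.

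*Ignatov, Z. & Yordanov, V.* (2024). On iterated Lorenz curves with applications. arXiv:2401.13183.

*Kämpke, T. & Radermacher, F. J.* (2015). Income Modeling and Balancing. Springer.

*Karlin, S.* (1968). Total Positivity. Stanford University Press.

*Lemmens, B. & Nussbaum, R.* (2012). Nonlinear Perron–Frobenius Theory. Cambridge University Press.

*Miyamoto, R.* (2024a). Polynomial parametrisation of the canonical iterates to the solution of $-\gamma g'=g^{-1}$. arXiv:2402.06618.

*Miyamoto, R.* (2024b). Solution to the iterative differential equation $-\gamma g'=g^{-1}$. arXiv:2404.11455.

*Miyamoto, R. & Sander, J. W.* (2023). Solving the iterative differential equation $-\gamma g'=g^{-1}$. In: Number Theory in Memory of Eduard Wirsing. Springer.

*Sloane, N. J. A.* (1999). My favorite integer sequences. In: Sequences and their Applications (SETA '98), Springer, 103–130. arXiv:math/0207175.

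*Yordanov, V.* (2025). On iterated Lorenz curves with applications: the multivariate case. arXiv:2507.01406.
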